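# Polynomial-Time Quantum Annealing of the Double-Cosine Potential on Fibonacci Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stella, Santoro and Tosatti conjectured that localization makes quantum annealing logarithmically slow in a sum of two incommensurate cosines. We study the periodic approximants of this landscape: two cosines with a common minimum and frequency ratio $p/q$, on a ring of length $q$. If $p/q$ has bounded partial quotients, as Fibonacci ratios do, the gap above the ground state is at least $q^{-C}\sqrt\Gamma$ along the whole annealing path, $\Gamma$ being the coefficient of the kinetic energy. A linear real-time schedule of duration $\tau$ then leaves a residual energy at most $q^C\tau^{-1/3}$. In imaginary time the residual energy is of order $\tau^{-1/3}$ uniformly in $q$, with no arithmetic condition. Monotone Fokker-Planck annealing at unit friction leaves at least $c(\log\tau)^{-2}$ for large $\tau\le e^{cq^2}$. Arithmetic matters in real time: for the ratio $1+2/q$ with $q$ odd and a sufficiently light initial particle, the residual energy is still at least $c(\log\tau)^{-2}$ at $\tau=e^{cq}$. The real-time limit $q\to\infty$ at fixed $\tau$ is not treated.

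## I. Introduction

Classical annealing (CA) looks for the minimum of a potential by slowly removing thermal noise [1]. Quantum annealing (QA) removes kinetic energy instead [2]. Both are judged by the residual energy $\epsilon(\tau)$, the mean excess over the minimum after an annealing time $\tau$. The basic problem is to deduce $\epsilon(\tau)$ from the landscape.

Stella, Santoro and Tosatti [3] examined this problem in one dimension. For a linear schedule they found $\epsilon\sim\tau^{-1/3}$ in a parabola and in a double well, both in real time (RT) and in imaginary time (IT). They proposed that RT and IT annealing are essentially equivalent. They also expected localization to replace the power law by a logarithm as soon as the landscape is irregular. Their test case was $V_1\cos2\pi x+V_2\cos2\pi rx$ with $r$ irrational, illustrated with the golden mean.

Localization does occur there. For Diophantine $r$ a light particle has extended states [4], while the low-lying states of a heavy one are exponentially localized for almost every phase [5]. The annealing path joins these two regimes, and localization is a recognized source of exponentially small gaps [6].

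For a fixed finite system, the asymptotics of RT and IT annealing follow from adiabatic perturbation theory [7]. This does not control the dependence on the number of minima, for which the evidence has been numerical. Diffusion Monte Carlo gives $\tau^{-1/3}$ for a confined incommensurate potential [8]. RT and IT annealing differ strongly in random Ising chains [9]. In the Aubry-André lattice model the critical gap on Fibonacci rings scales like $q^{-2.37}$ [10], with an exponent that depends on the frequency [11]. Polynomial gaps have been proved for convex potentials and for some convex potentials with a spike [12]. We know of no such bound for the double cosine.

We prove one here for the rings that approximate the double cosine, when the frequency ratio has bounded partial quotients. On these rings RT annealing finds the best of $q$ cells in a time polynomial in $q$. In IT we exclude the logarithm for all ratios, uniformly in $q$. We also find ratios for which RT annealing is logarithmically slow, so the two quantum dynamics are not equivalent uniformly in the size of the problem.

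The gap bound does not require locating the localization transition. At each value of the mass, either the transfer matrices are polynomially bounded, or the ground energy responds appreciably to a relative shift of the cosines. The first alternative gives a gap directly. The second gives a gap through positivity in momentum space. This is in the spirit of Aubry duality [13], although the double cosine has no exact self-duality.

Section II states the results. Section III proves the gap bound. Sections IV and V treat Schrödinger and Fokker-Planck annealing, Sec. VI the role of arithmetic, and Sec. VII concludes. Two technical ingredients are proved in the Appendices.

## II. Annealing the double cosine: Statement of the problem

Let $a,b>0$ and let $\alpha=p/q\in(0,2]$ be in lowest terms, with $q\ge2$. On the ring $\mathbb R/q\mathbb Z$ put
$$U(x,\theta)=a(1-\cos2\pi x)+b\bigl(1-\cos2\pi(\alpha x+\theta)\bigr),\qquad V(x)=U(x,0).$$
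The unique absolute minimum is $V(0)=0$. When $p$ and $q$ are odd, translation by $q/2$ turns $V$ into $a\cos2\pi x+b\cos2\pi\alpha x$ plus a constant, which is the form used in [3].

Write $|\theta|_{\mathbb T}$ for the distance from $\theta$ to $\mathbb Z$. For integer $j$ and $|x|\le1/2$,
$$U(x+j,\theta)=U(x,\theta+j\alpha),\qquad c(x^2+|\theta|_{\mathbb T}^2)\le U(x,\theta)\le C(x^2+|\theta|_{\mathbb T}^2).\tag{1}$$
Thus the lowest value of $V$ in the cell around $j$ is of order $|j\alpha|_{\mathbb T}^2$. Positive constants $c,C$ may change from line to line. They depend only on $a$, $b$ and the initial parameters $\Gamma_0,T_0$ introduced below, and never on $p,q,\tau$.

Let $K=-d^2/dx^2$ and $H(\Gamma)=\Gamma K+V$, for $0<\Gamma\le\Gamma_0$. Denote its normalized positive ground state by $\psi$, the ground energy by $E_0$, and the gap to the next eigenvalue by $\Delta$. Trial functions and the bound $V\ge a(1-\cos2\pi x)$ give
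$$c\sqrt\Gamma\le E_0\le\min(a+b,\,C\sqrt\Gamma).\tag{2}$$

QA uses the schedule $\Gamma(t)=\Gamma_0(1-t/\tau)$ and starts from the ground state at $\Gamma_0$. The state obeys $i\dot\Psi=H\Psi$ in RT and $-\dot\Psi=H\Psi$ in IT. The residual energy is $\langle\Psi,V\Psi\rangle/\|\Psi\|^2$ at $t=\tau$.

CA starts from the Gibbs density at temperature $T_0$ and obeys
$$\dot P=(PV')'+T(t)P''.$$
Here $T$ is any continuous nonincreasing schedule from $T_0$ to $0$ that is $C^1$ on $[0,\tau)$. The residual energy is $\int VP\,dx$ at $t=\tau$.

The arithmetic of $\alpha$ enters through
$$A=\max_{0<k<q}\frac1{k\,|k\alpha|_{\mathbb T}},\qquad 2\le A\le q.$$
This number is at most 2 plus the largest partial quotient of $p/q$. For ratios of consecutive Fibonacci numbers, $A\le3$.

**Theorem 1 (real time).** *For all $0<\Gamma\le\Gamma_0$ and $\tau\ge1$,*
$$\Delta(\Gamma)\ge q^{-CA^5}\sqrt\Gamma,\qquad \epsilon_{RT}(\tau)\le q^{CA^5}\tau^{-1/3}.$$

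**Theorem 2 (imaginary time).** *For all $p,q$ as above and all $\tau\ge1$,*
$$c\,\tau^{-1/3}\le\epsilon_{IT}(\tau)\le C\tau^{-1/3}.$$

**Theorem 3 (classical).** *For every schedule as above and $C\le\tau\le e^{cq^2}$,*
$$\epsilon_{CA}(\tau)\ge c\,(\log\tau)^{-2}.$$

**Theorem 4 (a slow ratio).** *Let $\Gamma_0\ge100(a+b)$ and $\alpha=1+2/q$, with $q$ odd and sufficiently large. Then $\epsilon_{RT}(\tau)\ge cq^{-2}$ whenever $\exp(q^{9/10})\le\tau\le e^{cq}$.*

By (1), $V\ge cq^{-2}$ outside the optimal cell. On Fibonacci rings, RT annealing therefore ends in that cell with probability at least $1-1/q$ once $\tau\ge q^C$. By Theorem 3, CA does not reach a residual energy $q^{-2}$ for $C\le\tau\le e^{cq}$.

If $p/q$ is a convergent of an irrational $r$, the potential with ratio $r$ is at most $2V+Cq^{-2}$ on $|x|\le q/2$. For $r$ with bounded partial quotients, annealing a ring whose length is a small power of $\tau$ thus minimizes the incommensurate potential itself to accuracy $C\tau^{-c}$, with constants that also depend on $r$. For almost every $r$ the convergents have $A=O(\log^2q)$, so the time needed to find the optimal cell is at most quasi-polynomial in $q$.

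### A. Isolated wells: a preliminary case

We begin with a particle so heavy that tunneling is negligible.

**Lemma 1.** *There is $C_1$ such that $\Delta\ge cq^{-2}\sqrt\Gamma$ whenever $\Gamma^{-1/2}\ge C_1\log q$.*

*Proof.* Let $\rho=1/20$. On $|x|,|\theta|\le\rho$ the Hessian of $U$ is at least $c$. For such $\theta$, let $h(\theta)$ be $\Gamma K+U(\cdot,\theta)$ on $[-\rho,\rho]$ with Dirichlet conditions, and let $e(\theta)$ be its ground energy.

We use two consequences of the log-concavity theorems of Brascamp and Lieb [14]. If a potential is jointly convex in $(x,\theta)$, its Dirichlet ground energy is convex in $\theta$. If its second $x$-derivative is at least $c$, its gap is at least the harmonic value $\sqrt{2c\Gamma}$. Hence $e(\theta)-c\theta^2$ is convex and even, and
$$e(\theta)-e(\theta')\ge c(\theta^2-\theta'^2)\quad(|\theta|\ge|\theta'|),\qquad \operatorname{gap}h(\theta)\ge c\sqrt\Gamma.\tag{3}$$

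Keep the wells $j$ with $|j\alpha|_{\mathbb T}\le\rho$, and let $\Omega$ be the union of their intervals $|x-j|\le\rho/2$. Outside $\Omega$ we have $V\ge c$, whereas the two lowest eigenvalues of $H$ are $O(\sqrt\Gamma)$. Apply Agmon's identity
$$\operatorname{Re}\langle w^2u,(H-E)u\rangle=\langle wu,(H-E)wu\rangle-\Gamma\|w'u\|^2\tag{4}$$
with $w=\exp[c\Gamma^{-1/2}\min(\operatorname{dist}(x,\Omega),\rho)]$. It shows that the two lowest eigenfunctions and their derivatives have norm $O(e^{-c/\sqrt\Gamma})$ on the set $\operatorname{dist}(x,\Omega)\ge\rho/4$, uniformly in $q$.

Cut them off and use the min-max principle. The two lowest eigenvalues of $H$ then agree with those of $\bigoplus_jh(j\alpha)$ up to $O(e^{-c/\sqrt\Gamma})$. By (3),
$$\Delta\ge c\min(q^{-2},\sqrt\Gamma)-Ce^{-c/\sqrt\Gamma},$$
which proves the claim for large $C_1$. ∎

## III. The instantaneous gap

### A. Real space: an alternative

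Let $M(\theta,E)$ carry $(y,y')$ from $x=0$ to $x=1$ along solutions of $-\Gamma y''+U(x,\theta)y=Ey$. Put
$$M_n(\theta,E)=M(\theta+(n-1)\alpha,E)\cdots M(\theta,E).$$
Fix $\Lambda=C\Gamma^{-1/2}\ge2$ so that $\|M\|\le e^\Lambda$ for complex arguments with $|\operatorname{Im}\theta|\le1$ and $|E|\le a+b+2$.

**Proposition 2.** *Let $\eta=\exp[-CA\Lambda\log(\Lambda q)]$ with $C$ large. For each $\Gamma\le\Gamma_0$, at least one of the following holds.*

*(i) $\|M_q(0,E)-M_q(0,E_0)\|\le1$ whenever $|E-E_0|\le\eta$.*

*(ii) For some $\theta$, the ring operator $\Gamma K+U(\cdot,\theta)$ has no eigenvalue within $\eta$ of $E_0$.*

*Moreover, at $\Gamma_1=cA^{-8}$ with $c$ small, either (ii) holds or $q\le\log(1/\eta)$.*

The proof is in Appendix A. The trace of $M_q(0,E)$ equals $2$ at $E_0$, and by the oscillation theorem for Hill's equation [15] it reaches $-2$ before the next periodic eigenvalue. So (i) gives $\Delta\ge\eta$.

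### B. Momentum space: absence of weak links

To use (ii), write $\psi=q^{-1/2}\sum_{k\in\mathbb Z/q}\varphi(k)e^{2\pi ikx}$, where $\mathbb Z/q$ denotes the multiples of $1/q$. Then
$$(4\pi^2\Gamma k^2+a+b-E_0)\varphi(k)=\tfrac a2\sum_\pm\varphi(k\pm1)+\tfrac b2\sum_\pm\varphi(k\pm\alpha).\tag{5}$$
The graph with steps $\pm1,\pm\alpha$ is connected, so $\varphi>0$ by the Perron-Frobenius theorem. Since $\psi>0$, the maximum of $\varphi$ is $\varphi(0)$.

The momenta form a cycle of $q$ *layers* $j\alpha+\mathbb Z$. Let $k_j$ be the point of layer $j$ in $[-1/2,1/2)$. Consecutive $k_j$ are joined by at most three steps inside $|k|\le3$. Hence (5) gives a constant $\lambda\ge1$ with
$$\varphi(k_{j\pm1})\le\lambda\varphi(k_j).\tag{6}$$

**Lemma 3.** *We have $\Delta\ge e^{-C\Lambda}q^{-2}\min_j\varphi(k_j)^2$. If (ii) holds, then $\min_j\varphi(k_j)\ge e^{-C\Lambda}\eta$.*

*Proof.* Choose $k_c=C\Lambda\ge3$ with $4\pi^2\Gamma k_c^2\ge2\lambda(a+b+1)$, and call $|k|\le k_c$ the *core*. It is connected and has $N\le3k_cq$ sites. A state of mean energy at most $E_0+1$ has at least half of its squared norm in the core. In particular,
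$$\varphi(0)\ge(2N)^{-1/2}.\tag{7}$$
Inside the core, (5) bounds the ratio of neighboring values of $\varphi$ by a constant. So for a core site $k$ of layer $j$,
$$e^{-C\Lambda}\varphi(k_j)\le\varphi(k)\le e^{C\Lambda}\varphi(k_j).\tag{8}$$

For the first claim we may assume $\Delta\le1$. Subtract a multiple of $\varphi$ from a normalized first excited state to obtain $f\varphi$ with $f(0)=0$. Then $\|f\varphi\|\ge1$ and
$$\Delta=\langle f\varphi,(H-E_0)f\varphi\rangle=\sum_{\text{bonds}}t_{kk'}\,\varphi(k)\varphi(k')\,|f(k)-f(k')|^2,$$
where $t_{kk'}$ is $a/2$ or $b/2$. Let $\mu$ be the minimum of $\varphi$ on the core. Summing along paths gives $|f|\le CN\sqrt\Delta/\mu$ there. Thus $1/2\le CN^2\Delta/\mu^2$, and the claim follows from (8).

For the second claim we first bound a whole layer. By (5), each site outside the core has a neighbor where $\varphi$ is at least $2\lambda$ times larger. Follow such neighbors from a site $k$ of layer $j$. Since $\varphi$ is bounded, we enter the core after some number $s\ge(|k|-k_c)/2$ of steps, at most $s$ layers away from $j$. By (6) and (8),
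$$\varphi(k)\le(2\lambda)^{-s}e^{C\Lambda}\lambda^s\varphi(k_j).$$
Summing over the layer,
$$\sum_{k\in j\alpha+\mathbb Z}\varphi(k)\le e^{C\Lambda}\varphi(k_j).\tag{9}$$

Shifting the second cosine by $\theta$ multiplies the $\pm\alpha$ hoppings by $e^{\pm2\pi i\theta}$. Taking absolute values of Fourier coefficients shows that the new ground energy $E_0(\theta)$ is at least $E_0$. Under (ii), therefore, $E_0(\theta)\ge E_0+\eta$.

As a trial state take $e^{2\pi il\theta}\varphi$ on layer $l$, for $l=j+1,\dots,j+q$. This cancels every phase except on the bonds from layer $j$ to layer $j+1$. Consequently
$$\eta\le2b\sum_{k\in j\alpha+\mathbb Z}\varphi(k)\varphi(k+\alpha)\le e^{C\Lambda}\varphi(k_j).\qquad∎$$

### C. From light to heavy particles

We now prove the gap bound of Theorem 1. For $\Gamma_1\le\Gamma\le\Gamma_0$ we have $\Lambda\le CA^4$, so $\eta\ge q^{-CA^5}$. Either alternative of Proposition 2 then gives $\Delta\ge q^{-CA^5}$.

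At $\Gamma_1$ we also know that $\min_j\varphi(k_j)\ge q^{-CA^5}$. This follows from Lemma 3 if (ii) holds, and from (6) and (7) if $q\le\log(1/\eta)$.

By Appendix B, each ratio $\varphi(k)/\varphi(0)$ can only increase when $\Gamma$ decreases. Together with (7) and Lemma 3, this gives
$$\Delta\ge e^{-C\Lambda}q^{-CA^5}\qquad(\Gamma\le\Gamma_1).$$
This suffices while $\Gamma^{-1/2}\le C_1\log q$. Lemma 1 covers the remaining values. ∎

## IV. Schrödinger annealing

### A. Real time

We use the usual adiabatic corrector [16], keeping track of powers of $\Gamma$. Suppose that $\Delta\ge\sqrt\Gamma/G$ along the path, with $G\ge1$. Let $\partial=d/d\Gamma$, let $\Pi$ project onto $\psi$, and let $R=(H-E_0)^{-1}(1-\Pi)$.

Since $2\operatorname{Re}\langle Ku,Vu\rangle=2\int V|u'|^2-\int V''|u|^2$, we have
$$\|\Gamma Ku\|^2\le\|Hu\|^2+C\Gamma\|u\|^2.$$
With (2), this gives
$$\|K\psi\|\le C\Gamma^{-1/2},\qquad\|R\|\le G\Gamma^{-1/2},\qquad\|KR\|\le CG\Gamma^{-1}.$$
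Perturbation theory gives
$$\partial\psi=-RK\psi,\qquad \partial R=-R(K-\partial E_0)R-(\partial\Pi)R-R\,\partial\Pi.$$
Hence $\|\partial\psi\|\le CG/\Gamma$ and $\|\partial R\|\le CG^2\Gamma^{-3/2}$. For $\xi=R\,\partial\psi=-R^2K\psi$ it follows that
$$\|\xi\|\le CG^2\Gamma^{-3/2},\qquad\|\partial\xi\|\le CG^3\Gamma^{-5/2}.$$

The function
$$u(t)=e^{-i\int_0^tE_0}\,(\psi+i\dot\Gamma\xi)\tag{10}$$
satisfies $\|i\dot u-Hu\|=\dot\Gamma^2\|\partial\xi\|$. Both its corrector and its accumulated error are therefore at most
$$CG^3\tau^{-1}\Gamma(t)^{-3/2}.\tag{11}$$
By Duhamel's formula, (11) also bounds $\sigma(t)=\|(1-\Pi)\Psi(t)\|$.

The excess energy $\langle H\rangle_\Psi-E_0$ starts at zero and has time derivative $\dot\Gamma(\langle K\rangle_\Psi-\langle K\rangle_\psi)$. Since $K\ge0$, we have $\langle K\rangle_\Psi\ge\langle K\rangle_\psi-3\sigma\|K\psi\|$. Since $\dot\Gamma<0$, the excess energy never exceeds
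$$C\int_0^{\Gamma_0}\Gamma^{-1/2}\min\bigl(1,\,G^3\tau^{-1}\Gamma^{-3/2}\bigr)\,d\Gamma\le CG\tau^{-1/3}.$$
Finally, $\langle V\rangle\le\langle H\rangle$ and $E_0\to0$ as $t\to\tau$. Taking $G=q^{CA^5}$ completes the proof of Theorem 1. ∎

### B. Imaginary time

No gap is needed here.

*Upper bound.* Measure time by $u=\int_t^\tau\Gamma\,dt'$. The Feynman-Kac formula expresses $\epsilon_{IT}$ as the mean of $V(X_0)$, for a two-sided Brownian path with weight $\exp[-\int g(u)V(X_u)\,du]$. Here $g$ is even. It equals $1/\Gamma$ during the annealing and $1/\Gamma_0$ on a further interval, whose length tends to infinity to produce the initial ground state.

Put $\Gamma_*=\Gamma_0\tau^{-2/3}$ and $t_*=\tau^{1/3}/2$. Then $g\ge1/\Gamma_*$ on $|u|\le\Gamma_*t_*$. Replace $g$ by $1/\Gamma_*$ there and by zero elsewhere. By Appendix B, this can only increase the mean of $V(X_0)$. So $\epsilon_{IT}$ is at most the mean of $H_*=H(\Gamma_*)$ in the state $e^{-t_*H_*}1$.

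The function $Z(t)=q^{-1}\langle1,e^{-2tH_*}1\rangle$ is log-convex, whence
$$\epsilon_{IT}\le-\tfrac12(\log Z)'(t_*)\le\frac1{t_*}\log\frac{Z(t_*/2)}{Z(t_*)}.$$
Let $z(t)=q^{-1}\int e^{-tV}dx$. Jensen's inequality in the time variable gives $Z(t_*/2)\le z(t_*)$.

Since $\sqrt V$ is Lipschitz, $V(x+y)\le2V(x)+Cy^2$. Apply this to the displacement of the path from its starting point, and use Jensen's inequality again:
$$Z(t_*)\ge e^{-C\Gamma_*t_*^2}z(4t_*)\ge c\,z(4t_*).$$
The phases $j\alpha$ run through all multiples of $1/q$ modulo 1. By (1), $z(t)$ is therefore comparable to $t^{-1/2}(t^{-1/2}+q^{-1})$ for $t\ge1/2$. Hence $z(t_*)\le Cz(4t_*)$, and $\epsilon_{IT}\le C/t_*$.

*Lower bound.* The function $Y=-(\log\Psi)''$ satisfies
$$\dot Y=\Gamma Y''+2\Gamma(\log\Psi)'Y'-2\Gamma Y^2+V''.$$
At a maximum of $Y$ this is the Riccati equation of [3], now as an inequality. With $v=\max V''$, the maximum principle gives $Y\le\sqrt{v/(2\Gamma(t))}$, first for the initial ground state and then for all $t<\tau$. Use this bound until $t=\tau-\tau^{1/3}$. Afterwards $\max Y$ grows at rate at most $v$.

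Thus $Y\le C\tau^{1/3}$ at the end, and integration by parts gives $\langle K\rangle=\langle Y\rangle/2\le C\tau^{1/3}$. By (2), for every $\Gamma\le\Gamma_0$,
$$\epsilon_{IT}\ge c\sqrt\Gamma-C\Gamma\tau^{1/3}.$$
Taking $\Gamma$ to be a small multiple of $\tau^{-2/3}$ proves Theorem 2. ∎

## V. Fokker-Planck annealing

The mechanism is the familiar freezing behind barriers [17]. Let $T_*=c_0/\log\tau$, with $c_0$ small.

Since $V\ge0$ and $T$ is nonincreasing, $q^{-1}e^{-V/T(t)}$ is a subsolution of the Fokker-Planck equation. It lies below the initial density. Hence $P\ge q^{-1}e^{-V/T_*}$ when the temperature first reaches $T_*$.

Consider the wells $j$ with $\sqrt{T_*}\le|j\alpha|_{\mathbb T}\le2\sqrt{T_*}$. For $C\le\tau\le e^{cq^2}$ there are at least $q\sqrt{T_*}$ of them. By (1), $V\le CT_*$ within distance $\sqrt{T_*}$ of these integers. The particle is in that set with probability at least $cT_*$.

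On $|x-j|\le\rho$, uniform convexity gives $V'^2\ge c(V-CT_*)$. For $W=e^{V/(2T_*)}$ and any $T\le T_*$ it follows that
$$TW''-V'W'\le W\Bigl(C-\frac{V'^2}{4T_*}\Bigr)\le C.$$
At the ends of the interval $W\ge e^{c/T_*}$. By Dynkin's formula, the particle leaves the interval before time $\tau$ with probability at most $C(1+\tau)e^{-c/T_*}\le1/2$. Inside the interval $V\ge cT_*$, by (1). Therefore $\epsilon_{CA}\ge cT_*^2$, which is Theorem 3. ∎

## VI. Role of arithmetic

We turn to Theorem 4. For $\alpha=1+2/q$,
$$V=a+b-\operatorname{Re}\bigl[(a+be^{4\pi ix/q})e^{2\pi ix}\bigr].$$
The slowly varying amplitude creates two wide basins, around $0$ and $q/2$. We show that a fixed fraction of the state starts in the wrong basin $I=[q/4,3q/4]$ and stays there. The wells in $I$ have phases $\pm1/q,\pm3/q,\dots$, so $V\ge cq^{-2}$ on $I$.

Let $H_I$ be the Dirichlet operator on $I$, restricted to functions even about $q/2$. Let $\chi$ be its ground state and $E_I\ge E_0$ its ground energy.

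**The barrier.** Let $m(s)$ be the bottom of the spectrum of $\Gamma K+a+b-s\cos2\pi x$ on the line. It is concave, and $m(0)-m(a+b)\ge c$. Hence $m(s)-m(a+b)\ge c(a+b-s)$ for $0\le s\le a+b$.

Let $d(x)$ be the distance to $\{0,q/2\}$. Take a smooth partition of unity at scale $q^{1/3}$ and freeze the amplitude on each piece. Both the localization error and the freezing error are $O(q^{-2/3})$, so
$$H\ge m(a+b)+c(d/q)^2-Cq^{-2/3}.$$
Cutting off the periodic ground state of the frozen potential around $q/2$, at the same scale, gives $E_I\le m(a+b)+Cq^{-2/3}$. Thus, for both $(H,E_0)$ and $(H_I,E_I)$,
$$H-E\ge c(d/q)^2-Cq^{-2/3}.\tag{12}$$
Use (4) with $w=\exp[c'(d-q/8)_+]$ and $c'$ small. It yields
$$\|wu\|+\sqrt\Gamma\,\|wu'\|\le C\bigl(\|w(H-E)u\|+\|u\|\bigr).\tag{13}$$
Let $\zeta$ be a smooth symmetric cutoff, supported in $I$ and equal to 1 except within unit distance of its ends. Then $\|[H,\zeta]u\|$ is at most $Ce^{-cq}$ times the right side of (13).

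**The gap inside the basin.** Suppose the gap $\Delta_I$ of $H_I$ is at most $q^{-2/3}$. Choose a normalized combination $u$ of the two lowest states with $u(q/2)=0$. By symmetry $u'(q/2)=0$ as well.

By (12), half of the squared norm of $u$ lies in $d\le Cq^{2/3}$. Since $\|(H_I-E_I)u\|\le\Delta_I$, variation of constants bounds the norm on that set by $e^{C\Lambda q^{2/3}}\Delta_I$. Hence $\Delta_I\ge e^{-Cq^{5/6}}$ for $\Gamma\ge q^{-1/3}$.

For smaller $\Gamma$, the proof of Lemma 1 applies with one well from each reflected pair. Altogether, $\Delta_I\ge\sqrt\Gamma/G$ with $G=e^{Cq^{5/6}}$.

**The initial state.** Let $\Gamma=\Gamma_0\ge100(a+b)$. At an extremum of $\psi'/\psi$ its square equals $(V-E_0)/\Gamma_0$, so $|\psi'/\psi|\le0.15$. The Poincaré inequality on the ring then gives $\Delta\ge cq^{-2}e^{-0.15q}$.

On the momentum layers with $q/8\le|j|\le3q/8$, every $|k|$ is at least $1/4$. By (5), the norm of $\varphi$ on such a layer is at most a quarter of its larger norm on the two adjacent layers. Next to $j=\pm q/4$ it is therefore $O(4^{-q/8})$.

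Let $\varphi_0$ be the restriction of $\varphi$ to the layers $|j|<q/4$. Its distance from the span of $\varphi$ is
$$\|\varphi_0\|\,\|\varphi-\varphi_0\|\le\|(H-E_0)\varphi_0\|/\Delta\le Cq^2e^{0.15q}4^{-q/8},$$
which is exponentially small. By (7), $\|\varphi-\varphi_0\|\to0$.

The momenta $|k|\ge1/2$ carry squared norm at most $(a+b)/(\pi^2\Gamma_0)<1/100$. The remaining momenta of $\varphi_0$ have the form $2j/q$. So $\psi$ is within $0.11$ of a function of period $q/2$, and $\|\psi\|_{L^2(I)}\ge1/2$.

By (13), $(H_I-E_0)\zeta\psi$ has norm $O(e^{-cq})$, far below $\Delta_I$. Thus $\zeta\psi$ is asymptotically proportional to $\chi$, and
$$\langle\zeta\chi,\psi\rangle\ge\tfrac12-o(1).\tag{14}$$

**The evolution.** The estimates of Sec. IV A apply to $H_I-\min_IV$. Let $u(t)$ be the approximate solution (10) for $H_I$, up to the time when $\Gamma=\Gamma_*:=\tau^{-3/5}$. Its error (11) is $CG^3\tau^{-1/10}=o(1)$, because $\tau\ge\exp(q^{9/10})$.

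Apply (13) in turn to $\chi$, $\partial\chi$ and $\xi$, using
$$(H_I-E_I)\partial\chi=\Gamma^{-1}(V-E_I+\Gamma\,\partial E_I)\chi,\qquad(H_I-E_I)\xi=\partial\chi.$$
This gives $\int\|[H,\zeta]u\|\,dt\le\tau^Ce^{-cq}$, which is $o(1)$ when $\tau\le e^{cq}$ with a smaller $c$.

For $\Gamma\le\Gamma_*$, drop the corrector and continue $u$ by the exact evolution of $H_I$. Its energy decreases, so $\Gamma\|u'\|^2\le C\sqrt{\Gamma_*}$ and $\|[H,\zeta]u\|\le C\Gamma_*^{3/4}$. This stage lasts $C\tau\Gamma_*$ and contributes an error $C\tau\Gamma_*^{7/4}=o(1)$.

Hence $\zeta u$ stays within $o(1)$ of an exact solution on the ring. By unitarity, its overlap (14) with $\Psi$ persists until $t=\tau$. The particle ends in $I$ with probability at least $1/4-o(1)$, which proves Theorem 4. ∎

## VII. Summary and conclusions

On double-cosine rings with bounded partial quotients, localization produces no exponentially small gap above the ground state. RT annealing obeys a bound with the harmonic exponent $1/3$ and a polynomial prefactor, whereas monotone CA remains logarithmically slow for exponentially long times. This compares annealing dynamics only, since direct inspection of the $q$ cells is also polynomial.

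In IT the law $\tau^{-1/3}$ holds uniformly in the ratio and the length, so the conjectured logarithm does not appear. For the ratio $1+2/q$ and large $\Gamma_0$, the RT residual energy at $\tau=e^{cq}$ is at least $c(\log\tau)^{-2}$. An IT simulation can therefore underestimate the RT annealing error exponentially, even for one particle in two cosines.

We have not decided the RT behavior when $q\to\infty$ first. That would require control of the low excited states as well as the ground state. We also make no claim that the power $A^5$ is optimal.

## Appendix A: Growth of the transfer matrices

We prove Proposition 2. Averaging subharmonic functions along orbits is the method of Bourgain and Goldstein [18], and the final cone argument is a form of the avalanche principle of Goldstein and Schlag [19]. We apply these tools to diameters of orbits, so that no positive Lyapunov exponent has to be assumed.

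Fix $E=E_0$ and define
$$d_\theta(i,j)=\log\|M_jM_i^{-1}\|,\qquad D(J)=\max_{i,j\in J}d_\theta(i,j)$$
for integer intervals $J$. Put $D_n=D([0,n])$ and $F(n)=\int_0^1D_n\,d\theta$. The function $F$ is nondecreasing and subadditive, and $F(n)\le\Lambda n$.

For real $\theta$, $d_\theta(i,j)$ is half the hyperbolic distance between the images of $\sqrt{-1}$ under $M_i^{-1}$ and $M_j^{-1}$. It therefore satisfies Gromov's four-point inequality [20], with an absolute constant $\kappa$:
$$d(x,y)+d(x',y')\le\max\{d(x,x')+d(y,y'),\ d(x,y')+d(x',y)\}+\kappa.\tag{A1}$$

### 1. Concentration

Let $B=CA\Lambda$ with $C$ large. We claim that for integers $1\le m\le q$ and $n\ge2m$, and for $s\ge3$, each of the inequalities
$$F(n-2m)-sBn/m\le D_n(\theta)\le F(n+2m)+sBn/m\tag{A2}$$
fails on a set of measure at most $e^{-s}$.

A 1-periodic subharmonic function bounded in modulus by $X$ on $|\operatorname{Im}\theta|<1$ has $k$th Fourier coefficient at most $CX/|k|$ [18]. This applies to $D_n$ with $X=\Lambda n$. The average
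$$\bar D_n(\theta)=m^{-2}\sum_{0\le i,j<m}D_n(\theta+(i-j)\alpha)$$
multiplies that coefficient by at most $\omega_k=\min\{1,(m|k\alpha|_{\mathbb T})^{-2}\}$.

For a dyadic block $Q\le k<2Q$ put $t=AQ/m$. Then $\sum\omega_k\le C\min(t,t^2)$ over the block. Indeed, if $2Q\le q$, the points $k\alpha$ and $0$ are $1/(2AQ)$-separated. If $2Q>q$, then $t>1$ and each residue occurs at most $3Q/q$ times, so the sum is at most $CQ/m$.

With $s'=s/(s-1)$, the Hausdorff-Young inequality gives
$$\|\bar D_n-F(n)\|_{L^s}\le\frac{CA\Lambda n}m\Bigl(\sum_Q\min(t^{1-s'},t^{2-s'})\Bigr)^{1/s'}\le\frac{CsA\Lambda n}m.$$
By inclusion of intervals, $\bar D_{n-2m}(\theta+m\alpha)\le D_n(\theta)\le\bar D_{n+2m}(\theta-m\alpha)$. Markov's inequality now proves (A2).

We also need a uniform bound. Take a matrix product attaining $S=\sup_\theta D_n$. By the three-lines theorem its norm is at most $e^{S+1}$ for $|\operatorname{Im}\theta|\le1/(\Lambda n)$. Cauchy's estimate then gives $D_n\ge S-1$ on a real interval of length $c/(\Lambda n)$. Thus (A2) implies
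$$\sup_\theta D_n\le F(n+2m)+CB(n/m)\log(\Lambda n).\tag{A3}$$

### 2. Approximate linearity

For intersecting intervals, (A1) gives $D(J\cup J')+D(J\cap J')\le D(J)+D(J')+\kappa$. So $F$ is nearly concave:
$$F(n+h)-F(n)\le F(n'+h)-F(n')+\kappa\qquad(n\ge n').\tag{A4}$$

It is also nearly convex. Let $m,h$ be powers of two with $8m\le h\le q$. Let $5h\le N\le15h$ and $g=F(N)-F(N-h)$. Put $n=N+2m$ and $l=h+4m$, so that $n\ge3l$.

Apply (A2) with $s=3$. Since $6e^{-3}<1$, there is a $\theta$ for which, with $\beta=CBh/m$:

- $[0,n]$ and $[l,n+l]$ have diameter at least $F(N)-\beta$;
- $[0,n-l]$, $[l,n]$ and $[2l,n+l]$ have diameter at most $F(N-h)+\beta$;
- $[0,n+l]$ has diameter at most $F(N+h+8m)+\beta$.

Suppose $g>2\beta+\kappa$. Let $x\le y$ and $x'\le y'$ attain the first two diameters. Neither pair fits in one of the three short intervals, so
$$x<l,\qquad y>n-l,\qquad x'<2l,\qquad y'>n.$$
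Hence $d(x,x')+d(y,y')\le2F(N-h)+2\beta$, which is too small to be the maximum in (A1). The other sum must be the maximum. Since $x',y\in[l,n]$, we obtain
$$F(N+h+8m)-F(N)\ge g-4\beta-\kappa.$$
This is trivially true when $g\le2\beta+\kappa$.

By (A4), the last $8m$ steps contribute at most $8mg/h+\kappa$. If $g\ge64B$, take $m$ to be the largest power of two not exceeding $h\sqrt{B/g}$. This is possible because $g\le Bh$. We get
$$F(N+h)-F(N)\ge g-C\sqrt{Bg},\tag{A5}$$
and for $g<64B$ this is again trivial.

Put $\mathcal I(n)=F(2n)-F(n)$ for dyadic $n$. Use (A5) with $h=n/4$ and $N=5h,\dots,15h$. By (A4), all the increments involved are at most $\mathcal I(n)+\kappa$. So, whenever $n\le q$ and $\mathcal I(n)\ge B$ (which forces $n\ge4$),
$$\mathcal I(2n)\ge2\mathcal I(n)\Bigl(1-C\sqrt{B/\mathcal I(n)}\Bigr).$$

Fix $\delta>0$. Once $\mathcal I\ge C_\delta B$, it grows geometrically, and the product of all later correction factors is at least $1/(1+\delta)$. For dyadic $n\le n'\le2q$ this yields $\mathcal I(n)\le(1+\delta)(n/n')\mathcal I(n')+C_\delta B$. Sum over the scales below $n$ and use $\mathcal I(n')\le F(n')$:
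$$F(n)\le(1+\delta)\frac n{n'}F(n')+C_\delta B\log(2n).\tag{A6}$$

### 3. The two alternatives

Let $L$ be the largest power of two not exceeding $q$. Put $S_0=C_*B\log(\Lambda L)$, where $C_*$ is large, and take $\eta\le e^{-CS_0}$.

By Cauchy's estimate, changing $E$ by at most $\eta$ changes $M$ by at most $e^\Lambda\eta$. Suppose all partial products of $M_n$ have norm at most $X=e^{O(S_0)}$, with $n\le q$. Expanding the product, we find that $M_n$ changes by at most
$$X\bigl[(1+Xe^\Lambda\eta)^n-1\bigr]\le1.\tag{A7}$$

If $F(L)<S_0$, then (A3) with $m=L/2$ gives $\sup D_q\le2\sup D_L\le CS_0$. So (A7) proves (i).

If $F(L)\ge S_0$, let $n$ be the first power of two with $S:=F(n)\ge S_0$. Then $S\le2S_0$ and $n\ge C_*$. Set $\delta=2^{-10}$ and $m=\delta n$. For large $C_*$, (A6) gives
$$F(m)\le(1+2\delta)\delta S,\qquad F(2n)\ge(2-4\delta)S.$$
Subadditivity and (A3) then give
$$\sup_\theta D_k\le(k/n+10\delta)S\qquad(0\le k\le2n).$$
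By (A2), $D_{2n}\ge(2-8\delta)S$ outside a set of measure less than $1/q$. For such $\theta$, if $x\le y$ attain this diameter, then
$$d(0,2n)\ge2d(x,y)-\bigl[d(0,x)+d(x,y)+d(y,2n)\bigr]\ge(2-46\delta)S.$$

Choose $\theta$ whose $q$-point orbit avoids the exceptional set. The blocks $P_j=M_n(\theta+jn\alpha,E_0)$ satisfy, for all $j$,
$$\|P_j\|\le e^{1.01S},\qquad\|P_{j+1}P_j\|\ge e^{1.9S}.$$
Write $P_j=\|P_j\|u_jv_j^{T}+O(1)$, with unit singular vectors $u_j,v_j$. The last two bounds imply $\|P_j\|\ge e^{0.89S}$ and $|v_{j+1}\cdot u_j|\ge e^{-0.12S}/2$.

Consider the cones $\mathcal C_j=\{w:|v_j\cdot w|\ge e^{-0.2S}|w|\}$. A matrix within distance 1 of $P_j$ stretches each $w\in\mathcal C_j$ by at least $e^{0.69S}/2$. It also aligns $w$ with $\pm u_j$ up to $O(e^{-0.69S})$, and so maps it into $\mathcal C_{j+1}$.

By (A7), there is therefore an exponentially growing solution for every real $E$ within $\eta$ of $E_0$. At a periodic eigenvalue all solutions grow at most linearly. This proves (ii).

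### 4. The value $\Gamma_1$

Let $n_0$ be a power of two comparable to a large multiple of $A^2$. For at least half of all $\theta$, we have $|\theta+j\alpha|_{\mathbb T}\ge1/(4n_0+4)$ for $0\le j\le n_0$.

At $\Gamma_1=cA^{-8}$, (1) and (2) then give $U\ge2E_0$ on $[0,n_0]$. In the middle half of each interval $[j,j+1]$ we have $U-E_0\ge a/2$. The solution with initial data $(1,0)$ is increasing, and it gains a factor $e^{c\Lambda}$ on each such interval. Thus $F(n_0)\ge c\Lambda n_0$.

If $L\ge n_0$, (A6) with $\delta=1$ gives $F(L)\ge c\Lambda L$. So either $F(L)\ge S_0$ and (ii) holds, or $q\le C\max(n_0,S_0)\le\log(1/\eta)$. ∎

## Appendix B: Monotonicity in the mass

The following is Ginibre's inequality [21] for a Brownian path, and the proof is his duplication argument.

Let $X_u$ have generator $d^2/dx^2$ and start uniformly on the ring. On a finite time interval, weight the paths by $\exp[-\int g(u)V(X_u)\,du]$, where $g\ge0$ is integrable.

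**Lemma 4.** *For every $k\in\mathbb Z/q$ and every time $u_0$, the weighted mean of $\cos2\pi kX_{u_0}$ is nondecreasing in $g$.*

*Proof.* By differentiation in $g$, it suffices to show that $\cos2\pi kX_{u_0}$ and $\cos2\pi k'X_u$ have nonnegative covariance for $k'\in\{1,\alpha\}$. The covariance is a positive multiple of the expectation, over two independent copies $X,X'$, of
$$(\cos2\pi kX_{u_0}-\cos2\pi kX'_{u_0})(\cos2\pi k'X_u-\cos2\pi k'X'_u)$$
times the two weights.

Realize the copies as $Y+Y'$ and $Y-Y'$, where $Y,Y'$ are independent Brownian motions of half the variance, started uniformly. Use
$$\cos(y+y')+\cos(y-y')=2\cos y\cos y',\qquad\cos(y+y')-\cos(y-y')=-2\sin y\sin y',$$
and expand the exponential. Each term is an integral, with nonnegative coefficient, of expressions $\mathbb E[f(Y)f(Y')]=(\mathbb Ef(Y))^2\ge0$. ∎

In particular, the mean of $V(X_{u_0})$ is nonincreasing in $g$, as used in Sec. IV B.

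Now take $g=1/\Gamma$, let $u_0$ be the final time, and let the length of the interval tend to infinity. The density of $X_{u_0}$ tends to $\psi/\int\psi$. Hence $\varphi(k)/\varphi(0)$ is nonincreasing in $\Gamma$, as used in Sec. III C.
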